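# Group Invariant Graph Laplacians for Non-Free and Approximate Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affinity kernels that are invariant under a compact Lie group $G$ lower the effective dimension of a dataset. Vigder et al. proved pointwise convergence of the resulting graph Laplacians when $G$ acts freely on an exactly invariant data manifold, and asked whether these two hypotheses can be relaxed. We relax both. For the minimum and integral kernels, we prove convergence at every point for an arbitrary action. The finite-sample bounds have constants that do not depend on $G$. At bandwidth $\varepsilon$, a deformation of size $\theta$ that breaks the symmetry adds an error of order only $\theta^2/\varepsilon$. Each term of the resulting rate is attained. Non-free actions also separate the three standard kernels. The bias of the integral kernel vanishes uniformly. The bias of the minimum kernel does so exactly when there are no singular orbits, and its mean-square rate is strictly slower when these have codimension at most three. Smooth invariant features lead to divergence at every singular orbit.

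## 1. Introduction

A graph Laplacian turns pairwise affinities into an approximation of a differential operator, and spectral embedding relies on the quality of this approximation. Data often contain a nuisance parameter, such as the orientation of an image or a molecule, that is described by a group $G$. Making the affinities $G$-invariant removes this parameter. Vigder, Hoyos, Thong, Andén, Kileel and Moscovich [18] showed that it also lowers the dimension in the convergence rate by $\dim G$.

Their theorem has two hypotheses that data can easily violate. First, the action must be free, which fails as soon as one conformation of a molecule is itself symmetric. Second, the data manifold must be exactly invariant, which fails if the measurement distorts each orientation slightly differently. Both extensions are listed as open in [18, Section 6].

This paper asks: *what do invariant graph Laplacians converge to, and how fast, when the action is not free and the symmetry is not exact?* There are two obstacles. The quotient need not be a manifold, and expansions in quotient coordinates degenerate near its singularities. Also, moving the data by $\theta$ changes the weights by a relative amount $\theta/\sqrt\varepsilon$, which a direct estimate turns into an error $\theta/\varepsilon$.

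### 1.1 Our Contributions

Let $\mathcal M$ be an invariant manifold and $n$ the sample size. For the minimum and integral kernels, we extend the rate

$$O(\varepsilon)+O_P\big(n^{-1/2}\varepsilon^{-1/2-(\dim\mathcal M-\dim G)/4}\big)\qquad\text{(free action, exact symmetry)}$$

of [18] to

$$O\big(\varepsilon+\theta^2/\varepsilon\big)+O_P\big(n^{-1/2}\varepsilon^{-1/2-q(x)/4}\big)\qquad\text{(any action, asymmetry }\theta\le\sqrt\varepsilon).$$

This holds at every $x\in\mathcal M$, with $q(x)$ the codimension of the orbit of $x$. It follows from a finite-sample bound that is uniform over all groups (Theorem 3.3). None of the three terms can be improved in general (Theorem 3.8 and Section 3.5).

In the setting of [18] the three kernels have the same rate. Outside it they differ as follows.

| Kernel | Converges at singular points | Bias vanishes uniformly ($\theta=0$) | Cost of asymmetry |
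|---|---|---|---|
| Minimum | yes | iff there are no singular points | $\theta^2/\varepsilon$ |
| Integral | yes | always | $\theta^2/\varepsilon$ |
| Smooth invariant features | no, for any feature map | not if there are singular points | $\theta/\varepsilon$ |

The proofs never pass to the quotient. They rest on one estimate for Gaussian smoothing around a perturbed submanifold (Lemma 4.2).

### 1.2 Related Work

**Invariant graph Laplacians.** The classical pointwise theory is developed in [5, 10, 15], and [10] contains a central limit theorem. Integration over the group was introduced for planar rotations by Landa and Shkolnisky [12] and extended to compact groups in [11, 14]. The theorem of Rosen et al. [14] allows non-invariant test functions and actions that are free at almost every point. It assumes exact symmetry and concerns points with trivial stabilizer. Together with [18], it is the closest earlier result. The idea of measuring the gain from a group by the size of the quotient, so that finite groups also count, appears in work of Tahmasebi and Jegelka on kernel regression [17].

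**Singular spaces.** Graph Laplacians near boundaries and corners are analyzed in [2, 13]. Dias [6] proves $L^p$ convergence of population ball-averaging operators on completions of Riemannian manifolds, assuming bounds on the singular set, the curvature and the injectivity radius. Divol [7] bounds the variance of eigenvalues on metric measure spaces through the masses of balls. Our variance bound uses the masses of tubes in a similar way. Cahill, Iverson and Mixon [4] showed that differentiable invariants degenerate at points with symmetry, and our divergence result starts from that observation.

**Perturbed data.** Robustness of rotation invariant graph methods to high-dimensional noise is studied in [8, 12]. Ageev and Aizenbud [1] prove spectral stability under bounded displacements, without a group. Weinstein [19] showed that a submanifold that is sufficiently $C^1$-close to all its translates is a normal graph over an invariant one. This motivates our model of approximate symmetry.

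**Tools.** We use Federer's reach [9], tube coordinates as in Weyl [20], and an integration by parts of the kind used by Stein [16].

## 2. Background on Group Invariant Spectral Embedding

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected submanifold of dimension $d\ge1$. Let $\mu=\rho\,dV_{\mathcal M}$ be a probability measure with smooth positive density. We write $|\cdot|$ for the Euclidean norm, and all distances are Euclidean. The gradient, Hessian and Laplacian on $\mathcal M$ are $\nabla$, $\nabla^2$ and $\Delta_{\mathcal M}=-\operatorname{tr}\nabla^2$.

A compact Lie group $G$ with Haar probability measure $\eta$ acts isometrically on $\mathbb R^D$ and preserves $\mathcal M$. It fixes the barycenter of $\mathcal M$, so we may take the action to be linear. Put $\tilde\rho(x)=\int_G\rho(\alpha x)\,d\eta(\alpha)$. The minimum, integral and invariant features kernels are

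$$K_{\min}(x,y)=\max_{\alpha\in G}e^{-|y-\alpha x|^2/\varepsilon},\qquad K_{\rm int}(x,y)=\int_Ge^{-|y-\alpha x|^2/\varepsilon}d\eta(\alpha),\qquad K_{\rm IF}(x,y)=e^{-|\phi(y)-\phi(x)|^2/\varepsilon},$$

where $\phi:\mathbb R^D\to\mathbb R^E$ is smooth and invariant. For a kernel $K$ and data $\hat x_1,\dots,\hat x_n$, the random-walk graph Laplacian is

$$(L_{RW}f)(\hat x_i)=\frac{\sum_jK(\hat x_i,\hat x_j)\,(f(\hat x_i)-f(\hat x_j))}{\sum_jK(\hat x_i,\hat x_j)}.$$

The following is the result that we improve. It is not used in our proofs.

**Theorem 2.1 ([18, Theorem 3.7]).** *Suppose that $G$ has dimension $p$ and acts freely, and that the data $x_j$ are independent and uniform on $\mathcal M$. Let $f$ be smooth and invariant, and let $\bar f$ be the induced function on $\mathcal N=\mathcal M/G$. Then*

$$\tfrac4\varepsilon(L_{RW}f)(x_i)=\mathcal D\bar f([x_i])+O(\varepsilon)+O_P\big(n^{-1/2}\varepsilon^{-1/2-(d-p)/4}\big).$$

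*With $\delta$ the orbit volume, $\mathcal D=\Delta_{\mathcal N}-2\langle\nabla\log\delta,\nabla\,\cdot\,\rangle$ for $K_{\min}$ and $\mathcal D=\Delta_{\mathcal N}-\langle\nabla\log\delta,\nabla\,\cdot\,\rangle$ for $K_{\rm int}$. For $K_{\rm IF}$, if $\phi$ embeds $\mathcal N$, then $\mathcal D$ is the pullback of a weighted Laplacian on $\phi(\mathcal M)$.*

## 3. Setting and Main Results

We first describe orbits and deformations (Section 3.1). We then state the convergence theorem (Section 3.2) and its sharpness (Section 3.3), specialize to free actions (Section 3.4), and work out an example (Section 3.5).

### 3.1 Orbits and Approximate Symmetry

For $x\in\mathcal M$, let $V_x$ be the tangent space of the orbit $Gx$, and let $H_x$ be its orthogonal complement in $T_x\mathcal M$. The stabilizer $G_x$ acts on $H_x$. Split $H_x=H_x^0\oplus Q_x$ orthogonally, where $H_x^0$ consists of the fixed vectors.

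**Definition 3.1.** The point $x$ is **principal** if $Q_x=0$, and **singular** otherwise. Put

$$q(x)=\dim H_x,\qquad q=\min_xq(x),\qquad \kappa=\min\{\dim Q_x:\ x\text{ singular}\},$$

with $\kappa=\infty$ if all points are principal. For a compact submanifold $\mathcal S$ of a Euclidean space, the **truncated reach** $\tau(\mathcal S)$ is the largest $\tau\in(0,1]$ such that

$$\operatorname{dist}(z'-z,\,T_z\mathcal S)\le\frac{|z'-z|^2}{2\tau}\qquad\text{for all }z,z'\in\mathcal S.\tag{1}$$

Finally, put $\tau(x)=\tau(Gx)$ and $m_\varepsilon(x)=\mu\{y:\operatorname{dist}(y,Gx)\le\sqrt\varepsilon\}$.

Thus $q$ is the dimension of $\mathcal M/G$ and $\kappa$ is the codimension of the singular set. Exceptional orbits count as singular. For rotations of $\mathbb S^2$ about an axis, $q=1$, the poles are singular, and $\kappa=2$.

**Definition 3.2.** A **$\theta$-deformation** is a map $\psi:\mathcal M\to\mathbb R^D$ such that, for all $y,y'\in\mathcal M$,

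$$\psi(y)\perp T_y\mathcal M,\qquad|\psi(y)|\le\theta,\qquad|\psi(y)-\psi(y')|\le\theta|y-y'|.$$

No compatibility with $G$ is required.

Let $x_1,\dots,x_n$ be i.i.d. with law $\mu$. Let $\psi_1,\dots,\psi_n$ be i.i.d. random $\theta$-deformations, independent of the $x_j$. The observed data are

$$\hat x_j=x_j+\psi_j(x_j).$$

If all $\psi_j$ equal one fixed $\psi$, the data lie on a manifold that is only approximately invariant. Every manifold that is $C^1$-close to $\mathcal M$ is such a normal graph. Random $\psi_j$ also cover bounded normal noise.

We extend a smooth invariant function $f$ from $\mathcal M$ to a tubular neighborhood so that it is constant along normals. The extension is invariant, and $f(\hat x_j)=f(x_j)$. This choice matters, since another smooth extension can change $\frac4\varepsilon L_{RW}f$ by $O(\theta/\varepsilon)$.

### 3.2 Convergence of the Graph Laplacian for Arbitrary Actions

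Throughout, we write

$$h=\sqrt\varepsilon,\qquad\omega=\varepsilon+\theta^2/\varepsilon.$$

Fix the $i$-th point to be $(x_i,\hat x_i)=(x,\hat x)$. Here $x\in\mathcal M$ is arbitrary, $\hat x-x\perp T_x\mathcal M$, and $|\hat x-x|\le\theta$. The other points remain random. For $j\ne i$, the population Laplacian is

$$\Lambda=\frac4\varepsilon\,\frac{\mathbb E[K(\hat x,\hat x_j)(f(x)-f(x_j))]}{\mathbb E[K(\hat x,\hat x_j)]}.$$

Given an operator $\mathcal D$, define the bias $B=\Lambda-\mathcal Df(x)$ and the sampling error $Z$ by

$$\tfrac4\varepsilon(L_{RW}f)(\hat x_i)=\mathcal Df(x)+B+Z.\tag{2}$$

**Theorem 3.3 (Main result).** *Let $G$ be any compact Lie group of isometries of $\mathbb R^D$ preserving $\mathcal M$, and let $f$ be smooth and invariant. There are constants $\varepsilon_0\in(0,1]$ and $C$ such that, for all $n\ge1$, $0<\varepsilon\le\varepsilon_0$ and $0\le\theta\le\sqrt\varepsilon$, we have*

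$$\mathbb EZ^2\le C\,\frac{|\nabla f(x)|^2+\varepsilon}{n\,\varepsilon\,m_\varepsilon(x)}\tag{3}$$

*in each of the following cases.*

1. *For the minimum kernel and every $x\in\mathcal M$,*
$$\mathcal Df=\Delta_{\mathcal M}f-\operatorname{tr}_{V_x}\nabla^2f-2\langle\nabla\log\tilde\rho,\nabla f\rangle,\qquad|B|\le C\min\{1,\ \omega/\tau(x)^2\}.$$

2. *For the integral kernel and every $x\in\mathcal M$,*
$$\mathcal Df=\Delta_{\mathcal M}f-2\langle\nabla\log\tilde\rho,\nabla f\rangle,\qquad|B|\le C\omega.$$

3. *For the invariant features kernel, assume that $d\phi_x$ is injective on $H_x$ and that $\mathcal M\cap\phi^{-1}(\phi(x))=Gx$. Near $\phi(x)$, the set $\mathcal I=\phi(\mathcal M)$ is then a submanifold on which $\phi_*\mu$ has a smooth positive density $p_\phi$. Near $Gx$ we have $f=f_\phi\circ\phi$ with $f_\phi$ smooth, and*
$$\mathcal Df(x)=\big(\Delta_{\mathcal I}f_\phi-2\langle\nabla\log p_\phi,\nabla f_\phi\rangle\big)(\phi(x)),\qquad|B|\le C(\varepsilon+\theta/\varepsilon).$$

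*In cases 1 and 2, $\varepsilon_0$ and $C$ depend only on $\mathcal M$, $\rho$ and an upper bound for $\|f\|_{C^4}$. In particular they are independent of $G$ and $x$. In case 3 they may also depend on $G$, $\phi$ and $x$.*

The proof is in Section 4.

**Corollary 3.4 (Pointwise rate).** *Fix $G$ and any $x\in\mathcal M$. For the minimum and integral kernels,*

$$\tfrac4\varepsilon(L_{RW}f)(\hat x_i)=\mathcal Df(x)+O(\varepsilon+\theta^2/\varepsilon)+O_P\big(n^{-1/2}\varepsilon^{-1/2-q(x)/4}\big).$$

*For small $\theta$ and large $n$, the choice $\varepsilon=\max\{\theta,n^{-2/(q(x)+6)}\}$ gives the error $O_P(\theta+n^{-2/(q(x)+6)})$.*

*Proof.* The last assertion of Lemma 4.2, with $\theta=0$, gives $m_\varepsilon(x)\asymp\varepsilon^{q(x)/2}$. Apply Markov's inequality to (3). ∎

To average over $x$ we need two global estimates, which are proved in Appendix C.

**Lemma 3.5.**

*(a) For $\varepsilon\le1$ we have $\int m_\varepsilon^{-1}d\mu\le C\varepsilon^{-q/2}$, with $C$ independent of $G$.*

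*(b) If $\kappa=\infty$, then $\inf_x\tau(x)>0$. Otherwise $\operatorname{Vol}\{x:\tau(x)<t\}\le C_Gt^\kappa$ for all $t>0$.*

Let $\mathrm{MSE}=\mathbb E\big|\frac4\varepsilon(L_{RW}f)(\hat x_i)-\mathcal Df(x_i)\big|^2$, where the $i$-th point is now random as well.

**Corollary 3.6 (Mean-square rate).** *For all $n,\varepsilon,\theta$ as in Theorem 3.3, the integral kernel satisfies*

$$\mathrm{MSE}\le C\Big(\omega^2+\frac1{n\varepsilon^{1+q/2}}\Big),$$

*with $C$ independent of $G$. The minimum kernel satisfies*

$$\mathrm{MSE}\le \frac C{n\varepsilon^{1+q/2}}+C_G\begin{cases}\omega^{\kappa/2},&\kappa\le3,\\ \omega^2\log(2+1/\omega),&\kappa=4,\\ \omega^2,&5\le\kappa\le\infty.\end{cases}$$

*Proof.* Integrate (3) using Lemma 3.5(a). It remains to integrate the squared bias of the minimum kernel. If $\kappa=\infty$, it is $O(\omega^2)$ everywhere. Otherwise Lemma 3.5(b) gives

$$\int\min\{1,\omega^2/\tau^4\}\,d\mu\le C_G\int_0^1\min\{1,(\omega^2/u)^{\kappa/4}\}\,du,$$

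and this integral has the stated order. ∎

**Remark 3.7 (Finite groups).** Theorem 2.1 shows no gain when $p=0$, but (3) does. Let a finite group $G$ act effectively on $\mathcal M$. Outside a set of measure $o(1)$ as $\varepsilon\to0$, the $|G|$ balls of radius $h$ around the points $\alpha x$ are disjoint. Hence $\int m_\varepsilon^{-1}d\mu\le C\varepsilon^{-d/2}(|G|^{-1}+o(1))$, so the variance bound improves by a factor $|G|$.

### 3.3 Sharpness

The next theorem shows that the sampling term is exact and that the differences between the kernels are real.

**Theorem 3.8.** *Fix $\mathcal M$, $\rho$ and $G$.*

1. *Use the minimum or the integral kernel, and let $\nabla f(x)\ne0$. If $\varepsilon\to0$, $\theta\le\sqrt\varepsilon$ and $n\varepsilon^{q(x)/2}\to\infty$, then $Z/\sigma_n$ converges in law to $N(0,1)$ for some $\sigma_n\asymp n^{-1/2}\varepsilon^{-1/2-q(x)/4}$.*

2. *Use the minimum kernel with $\theta=0$. If $\kappa<\infty$, there are a smooth invariant $f$ and $c>0$ such that*
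$$\mu\{x:|B|\ge c\}\ge c\,\varepsilon^{\kappa/2}\qquad\text{for all small }\varepsilon.\tag{4}$$
*Hence $\sup_x|B|\to0$ for every $f$ if and only if there are no singular points. If $\kappa\le3$, $\varepsilon\to0$ and $n\varepsilon^{q/2}\to\infty$, this $f$ satisfies*
$$\mathrm{MSE}\asymp\varepsilon^{\kappa/2}+\frac1{n\varepsilon^{1+q/2}}.$$

3. *Let $x$ be singular and $\theta=0$. There is a smooth invariant $f$ such that, for every smooth invariant $\phi$, the invariant features kernel satisfies*
$$\Lambda\le-c_\phi\big(\varepsilon\log(1/\varepsilon)\big)^{-1/2}$$
*for some $c_\phi>0$ and all small $\varepsilon$.*

The proof is in Section 5. For $\kappa\le3$ and the function in part 2, the best mean-square error of the minimum kernel over these bandwidths has order $n^{-\kappa/(q+2+\kappa)}$. The integral kernel achieves $n^{-4/(q+6)}$. For rotations of $\mathbb S^2$, these rates are $n^{-2/5}$ and $n^{-4/7}$.

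### 3.4 Special Case of a Free Action

Suppose that the action is free and $\theta=0$. Then $q(x)=d-p$ and $\kappa=\infty$. The gradient flow of $f$ maps orbits to orbits, so the first variation of volume gives $\operatorname{tr}_{V_x}\nabla^2f=\langle\nabla\log\delta,\nabla f\rangle$. Since $\mathcal M\to\mathcal N$ is a Riemannian submersion, $\operatorname{tr}_{H_x}\nabla^2f=-\Delta_{\mathcal N}\bar f$. Therefore

$$\Delta_{\mathcal M}f=\Delta_{\mathcal N}\bar f-\langle\nabla\log\delta,\nabla f\rangle,\qquad\Delta_{\mathcal M}f-\operatorname{tr}_{V_x}\nabla^2f=\Delta_{\mathcal N}\bar f-2\langle\nabla\log\delta,\nabla f\rangle.$$

If $\phi$ embeds $\mathcal N$, the hypothesis of case 3 holds at every point. Thus Theorem 3.3 contains Theorem 2.1.

### 3.5 An Explicit Example

We show that the bias terms are attained. Take the uniform measure on $\mathcal M=\{(e^{iu},e^{it},0)\}\subset\mathbb C^3$, and let $\mathrm{SO}(2)$ rotate the first coordinate. Put $f=\sin t$ and $\chi(t)=2-2\cos t$. Let $x$ have coordinates $(u_0,t_0)$. For all the kernels below, $\mathcal Df(x)=\sin t_0$. Write $\mathbb E_K$ for expectation under the law of $(u,t)$ weighted by the kernel.

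**Minimum and integral kernels.** Let $r(t)=2+\sin t$ and $\psi=(0,0,\frac\theta4r(t)e^{iu})$, which is a $\theta$-deformation. Both kernels are proportional to $\exp(-[\chi(t-t_0)+U]/\varepsilon)$, where

$$U=\tfrac{\theta^2}{16}\big[(r(t)-r(t_0))^2+r(t)r(t_0)\chi(u-u_0)\big].$$

We have $f(x)-f=\frac12\sin t_0\,\chi(t-t_0)-\cos t_0\sin(t-t_0)$. Integration by parts in $t$ gives

$$-2\,\mathbb E_K\sin(t-t_0)=\mathbb E_K\partial_tU=\tfrac{\theta^2}{16}r(t_0)\cos t_0\,\mathbb E_K\chi(u-u_0)+O(\theta^2h).$$

Since $|\partial_tU|\le C\theta^2$, Laplace's method gives $\mathbb E_K\chi(t-t_0)=\frac\varepsilon2+\frac{\varepsilon^2}{16}+O(\varepsilon^3+\theta^2h)$. Consequently

$$B=\frac\varepsilon8\sin t_0+\frac{\theta^2}{8\varepsilon}\,r(t_0)\cos^2t_0\;\mathbb E_K\chi(u-u_0)+O(h\omega).$$

Because $0\le U\le C\varepsilon$, the weighted density of $u$ is bounded below. Hence $B\asymp\varepsilon+\theta^2/\varepsilon$ for $\pi/6\le t_0\le\pi/3$. In particular, consistency can fail when $\theta\asymp\sqrt\varepsilon$.

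**Invariant features kernel.** Let $\psi=(0,0,\theta e^{iu})$ and $\phi(z_1,z_2,z_3)=e^{i\operatorname{Re}z_3}z_2$. Under $\mathbb E_K$, the angle $u$ is uniform. The angle $t+\theta\cos u-t_0-\theta\cos u_0$ is independent of $u$ and has density proportional to $e^{-\chi/\varepsilon}$. Hence

$$\mathbb E_K\sin t=\big(1-\tfrac\varepsilon4+O(\varepsilon^2+\theta^2)\big)\sin(t_0+\theta\cos u_0),\qquad B=-\frac{4\theta}\varepsilon\cos t_0\cos u_0+O(\omega).$$

## 4. Proof of Theorem 3.3

We first give three lemmas and then treat the kernels in turn. Unless stated otherwise, $c$, $C$ and implicit constants depend only on $\mathcal M$, $\rho$ and a bound for $\|f\|_{C^4}$.

A ball of radius $r$ centered on $\mathcal M$ has $\mu$-measure at most $Cr^d$, and at least $cr^d$ if $r\le1$. This gives a doubling property for tubes.

**Lemma 4.1.** *Let $\mathcal S\subset\mathcal M$ be nonempty and compact, let $s=\operatorname{dist}(\cdot,\mathcal S)$, and let $h\le1$. For $b>0$ and $l\ge0$,*

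$$\int(1+s/h)^le^{-bs^2/\varepsilon}\,d\mu\le C_{b,l}\;\mu\{s\le h\}.$$

*Proof.* Take a maximal $h$-separated subset of $\mathcal S$, with $N$ points. Then $\mu\{s\le h\}\ge cNh^d$, while $\mu\{s\le jh\}\le CN(j+1)^dh^d$. Sum over the shells $(j-1)h\le s<jh$. ∎

The next lemma is the main estimate. It involves no group, and it is proved in Appendix B.

**Lemma 4.2 (Smoothing around a perturbed submanifold).** *Let $\mathcal S\subset\mathcal M$ be a compact submanifold of codimension $r$, possibly disconnected, and put $\tau=\tau(\mathcal S)$. Let $f$ be smooth and equal to a constant $f_0$ on $\mathcal S$. Let $\psi$ be a $\theta$-deformation. Let $\hat{\mathcal S}$ be a compact set of pairs $(z,\nu)$ with $z\in\mathcal S$, $\nu\perp T_z\mathcal M$ and $|\nu|\le\theta$, in which every $z\in\mathcal S$ occurs. Put*

$$F(y)=\min_{(z,\nu)\in\hat{\mathcal S}}|y+\psi(y)-z-\nu|^2,\qquad k=e^{-F/\varepsilon},$$

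$$\Lambda_{\mathcal S}=\frac{\int_{\mathcal S}\big(\Delta_{\mathcal M}f-\operatorname{tr}_{T\mathcal S}\nabla^2f-2\langle\nabla\log\rho,\nabla f\rangle\big)\rho\,dV_{\mathcal S}}{\int_{\mathcal S}\rho\,dV_{\mathcal S}}.$$

*If $\varepsilon\le\varepsilon_0$ and $\theta\le h$, then*

$$\Big|\frac4\varepsilon\,\frac{\int k\,(f_0-f)\,d\mu}{\int k\,d\mu}-\Lambda_{\mathcal S}\Big|\le C\min\{1,\omega/\tau^2\}.\tag{5}$$

*If also $\omega\le c\tau^2$, then*

$$\mu\{\operatorname{dist}(\cdot,\mathcal S)\le h\}\asymp\int k\,d\mu=\big(1+O(\omega/\tau^2)\big)(\pi\varepsilon)^{r/2}\int_{\mathcal S}\rho\,dV_{\mathcal S}.\tag{6}$$

For the rest of this section, let $s=\operatorname{dist}(\cdot,Gx)$ and $m=m_\varepsilon(x)$.

**Lemma 4.3 (Sampling error).** *Suppose that there is $A>0$ such that*

$$c\,\mathbf 1\{s(y)\le h\}\le K(\hat x,\hat y)/A\le Ce^{-cs(y)^2/\varepsilon}\tag{7}$$

*whenever $y\in\mathcal M$ and $|\hat y-y|\le h$. Then (3) holds, with a constant independent of $A$.*

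*Proof.* Put $k_j=K(\hat x,\hat x_j)/A$ and $Y_j=k_j\,(f(x)-f(x_j)-\varepsilon\Lambda/4)$. Then

$$Z=\frac4\varepsilon\,\frac{T}{\sum_jk_j},\qquad T=\sum_{j=1}^nY_j.\tag{8}$$

The variables $Y_j$ with $j\ne i$ are i.i.d. and centered.

Let $b=h|\nabla f(x)|+\varepsilon$. Taylor expansion at a nearest point of $Gx$ gives $|f(y)-f(x)|\le Cb(1+s(y)/h)^2$. By (7) and Lemma 4.1, we get $\varepsilon|\Lambda|\le Cb$ and $|Y_i|\le Cb$. For the same reason, $\mathbb EY_j^2\le Cb^2m$ and $\mathbb EY_j^4\le Cb^4m$ for $j\ne i$. With $\lambda=(n-1)m$, it follows that

$$\mathbb ET^2\le Cb^2(1+\lambda),\qquad\mathbb ET^4\le Cb^4(1+\lambda)^2.$$

Also $\sum_jk_j\ge c(1+N)$, where $N=\#\{j\ne i:s(x_j)\le h\}$ is binomial with mean $\lambda$. Chernoff's bound gives $\mathbb P(N<\lambda/2)\le e^{-\lambda/8}$. Splitting according to this event and using Cauchy–Schwarz,

$$\mathbb E\frac{T^2}{(1+N)^2}\le\frac{Cb^2}{1+\lambda}+Cb^2(1+\lambda)e^{-\lambda/16}\le\frac{Cb^2}{1+\lambda}.$$

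Since $1+\lambda\ge nm$, this proves (3). ∎

For random deformations, $\Lambda$ is a weighted average of its values for fixed deformations. It therefore suffices to bound the bias when all $\psi_j$ with $j\neq i$ equal a fixed $\psi$. We also use the identity

$$\int_G\langle\nabla\rho,\nabla f\rangle(\alpha x)\,d\eta(\alpha)=\langle\nabla\tilde\rho,\nabla f\rangle(x),\tag{9}$$

which follows from the invariance of $f$. Write $\nu=\hat x-x$.

### 4.1 Minimum Kernel

If $|\hat y-y|\le h$, then $|\operatorname{dist}(\hat y,G\hat x)-s(y)|\le2h$. So (7) holds with $A=1$, and (3) follows.

For the bias, apply Lemma 4.2 with $\mathcal S=Gx$ and $\hat{\mathcal S}=\{(\alpha x,\alpha\nu):\alpha\in G\}$. Then $k(y)=K_{\min}(\hat x,y+\psi(y))$. The normalized volume of $Gx$ is the image of $\eta$, and both $\Delta_{\mathcal M}f$ and $\operatorname{tr}_V\nabla^2f$ are constant on $Gx$. By (9), $\Lambda_{\mathcal S}=\mathcal Df(x)$. Thus (5) is the required bound.

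### 4.2 Integral Kernel

**Step 1.** Let $\sigma$ be the law of $\alpha x$ under $\eta$, and put $A=\sigma\{z:|z-x|\le h\}>0$. By homogeneity, every ball of radius $h/2$ has $\sigma$-measure at most $A$. The part of $\mathcal M$ within $jh$ of $y$ is covered by $Cj^d$ such balls. Hence $\int e^{-|y-z|^2/4\varepsilon}d\sigma(z)\le CA$.

Since $|\hat y-\alpha\hat x|$ and $|y-\alpha x|$ differ by at most $2h$,

$$K_{\rm int}(\hat x,\hat y)\le e^4\int e^{-|y-z|^2/2\varepsilon}d\sigma(z)\le CAe^{-s(y)^2/4\varepsilon}.$$

If $s(y)\le h$, restrict the defining integral to the ball of radius $h$ around a nearest point of $Gx$. This gives $K_{\rm int}(\hat x,\hat y)\ge e^{-16}A$. So (7) holds, and (3) follows.

**Step 2.** For each $\alpha\in G$, apply Lemma 4.2 to the single point $\mathcal S=\{\alpha x\}$, with $\hat{\mathcal S}=\{(\alpha x,\alpha\nu)\}$ and $\tau=1$. Let $I_\alpha$ be the corresponding value of $\int k\,d\mu$, and let $\Lambda_\alpha$ be the first term in (5). By Fubini's theorem,

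$$\Lambda=\frac{\int_GI_\alpha\Lambda_\alpha\,d\eta}{\int_GI_\alpha\,d\eta}.$$

The $\Lambda_\alpha$ are bounded, which settles the case $\omega\ge c$. For smaller $\omega$,

$$I_\alpha=(\pi\varepsilon)^{d/2}\rho(\alpha x)(1+O(\omega)),\qquad\Lambda_\alpha=\Delta_{\mathcal M}f(x)-2\langle\nabla\log\rho,\nabla f\rangle(\alpha x)+O(\omega).$$

Now (9) gives $\Lambda=\mathcal Df(x)+O(\omega)$.

### 4.3 Invariant Features Kernel

Here constants may depend on $G$, $\phi$ and $x$. We may assume $q(x)\ge1$, since otherwise $f$ is constant.

By hypothesis, $\phi$ embeds a small slice through $x$ (Appendix A). By compactness, every point of $\mathcal M$ whose image is near $\phi(x)$ lies in the tube swept out by this slice. On that tube, $\phi$ is a proper submersion onto the image of the slice. This gives the assertions about $\mathcal I$, $p_\phi$ and $f_\phi$. It also gives $|\phi(y)-\phi(x)|\asymp s(y)$ on $\mathcal M$.

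Since $\phi$ is Lipschitz on bounded sets, (7) holds with $A=1$, and (3) follows. For $|\hat y-y|\le\theta$, the mean value theorem gives

$$|K_{\rm IF}(\hat x,\hat y)-K_{\rm IF}(x,y)|\le C\frac\theta h\,e^{-cs(y)^2/\varepsilon}.$$

By Lemma 4.1, the deformation therefore changes $\Lambda$ by $O(\theta/\varepsilon)$.

Now let $\theta=0$. A small piece of $\mathcal I$ around $\phi(x)$ is a graph over a disc, so it is part of a closed connected submanifold of $\mathbb R^{E+1}$. Extend $f_\phi$ and $p_\phi>0$ smoothly to that submanifold. This changes the integrals defining $\Lambda$ by $O(e^{-c/\varepsilon})$. Lemma 4.2 with $\mathcal S=\{\phi(x)\}$ then gives $\Lambda=\mathcal Df(x)+O(\varepsilon)$. This completes the proof of Theorem 3.3. ∎

## 5. Proof of Theorem 3.8

In this section constants may depend on $G$, $x$, $f$ and $\phi$. We use the graph coordinates $R_z$ of Appendix A and the tube $U$ of Appendix B, Step 2. Let $U$ be the tube around an orbit $Gz$. When integrating an invariant function $\varphi$, we may replace $\rho$ by $\tilde\rho$. This gives

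$$\int_U\varphi\,d\mu=\int_{v\in H_z,\ |v|<c_1\tau(z)}\varphi(R_z(v))\,j(v)\,dv,\tag{10}$$

where $j$ is continuous and positive.

### 5.1 Sampling Error

We use the notation of Lemma 4.3. By Theorem 3.3, $|\Lambda|\le C$. For $z\in Gx$, the vector $\nabla f(z)$ lies in $H_z$ and has length $|\nabla f(x)|$. Consider the points $R_z(v)$ with

$$z\in Gx,\qquad v\in H_z,\qquad|v|\le h/2,\qquad\langle\nabla f(z),v\rangle\ge h|\nabla f(x)|/4.$$

For small $\varepsilon$, they form a set of measure at least $cm$ on which $|Y_j|\ge ch$. So $\mathbb EY_j^2\asymp m\varepsilon$ and $\mathbb EY_j^4\le Cm\varepsilon^2$ for $j\ne i$, while $Y_i=O(\varepsilon)$.

Since $\lambda\to\infty$, Lyapunov's theorem shows that $T/\sqrt{(n-1)\mathbb EY_j^2}$ converges in law to $N(0,1)$. The sum $\sum_jk_j$ has mean of order $\lambda$ and variance $O(\lambda)$. Part 1 now follows from (8) and Slutsky's theorem, with $\sigma_n^2\asymp1/(n\varepsilon m)$.

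### 5.2 Minimum Kernel

**Step 1.** Choose $x_0$ with $\dim Q_{x_0}=\kappa$. Let $\Sigma$ consist of the points $\alpha R_{x_0}(v)$ with $\alpha\in G$ and small $v\in H^0_{x_0}$. By the slice theorem, $\Sigma$ is an invariant submanifold of codimension $\kappa$, and its normal space in $\mathcal M$ at $z$ is $Q_z$.

Let $f$ be $\operatorname{dist}(\cdot,\Sigma)^2$ times an invariant cutoff that equals $1$ near $Gx_0$ and has small support. Then $f$ is smooth and invariant. For $z\in\Sigma$ near $Gx_0$, we have $f(z)=0$ and $\nabla f(z)=0$, and $\nabla^2f(z)$ is twice the projection onto $Q_z$.

Fix such a $z$ and a vector $w\in Q_z$. Put $\Gamma=G_z$ and $x_h=R_z(hw)$. We compute the limit of the bias at $x_h$ as $h\to0$.

**Step 2.** For $v\in H_z$ we claim that

$$h^{-1}\operatorname{dist}(R_z(hv),Gx_h)\to\operatorname{dist}(v,\Gamma w).$$

Elements of $\Gamma$ give the upper bound. For the lower bound, let $\alpha_h$ be minimizers, so that $|\alpha_hz-z|=O(h)$. Along a subsequence, $\alpha_h\to\alpha\in\Gamma$ and $(\alpha_hz-z)/h\to e\in V_z$. The limit along it is $|e+\alpha w-v|\ge|\alpha w-v|$, because $e\perp H_z$. This proves the claim.

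The rescaled distance is at least $|v|-2|w|$, and $|f(R_z(hv))|\le C\varepsilon|v|^2$. So dominated convergence applies in (10). The complement of $U$ contributes an exponentially small amount. The integrals over $H_z^0$ cancel, and the population Laplacian at $x_h$ tends to

$$\Lambda_\infty(w)=4|w|^2-4\,\frac{\mathbb E[|u|^2e^{2M(u)}]}{\mathbb E[e^{2M(u)}]},\qquad M(u)=\max_{\alpha\in\Gamma}\langle\alpha w,u\rangle.$$

Here $u$ has density $\pi^{-\kappa/2}e^{-|u|^2}$ on $Q_z$.

The average of $\alpha w$ over $\Gamma$ is zero, so $\max\{0,\langle w,u\rangle\}\le M(u)\le|w||u|$. Hence $\mathbb EM\asymp|w|$. We have $\mathbb E|u|^2=\kappa/2$. Since $M$ is homogeneous of degree one, polar coordinates give $\mathbb E[|u|^2M]=\frac{\kappa+1}2\mathbb EM$. Expanding the exponentials,

$$\Lambda_\infty(w)=-2\kappa-4\,\mathbb EM+O(|w|^2).$$

In particular, $\Lambda_\infty(w)$ is not an integer for any sufficiently small $w\ne0$.

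**Step 3.** For $\xi$ in the Lie algebra of $G$, we have $\xi x_h\to\xi z$. For $\xi$ in the Lie algebra of $\Gamma$, we have $\xi x_h/h\to\xi w$. The slice theorem gives $\dim V_{x_h}=\dim V_z+\dim\Gamma w$. Hence $V_{x_h}\to V_z\oplus T_w(\Gamma w)$, and

$$\mathcal Df(x_h)\to-2\kappa-2\dim\Gamma w.$$

This limit is an integer. So the bias at $x_h$ has a nonzero limit for all small $w\ne0$.

Choose $c>0$ such that this limit exceeds $c$ in absolute value on a set of pairs $(z,w)$ of positive measure. The map $(z,w)\mapsto R_z(hw)$ parametrizes a tube around $\Sigma$, with Jacobian comparable to $h^\kappa$. Fatou's lemma gives (4). Conversely, if $\kappa=\infty$, then $\sup_x|B|=O(\varepsilon)$ by Theorem 3.3 and Lemma 3.5(b).

**Step 4.** Let $\kappa\le3$. The upper bound for MSE is Corollary 3.6. The set where $q(x)=q$ and $\nabla f(x)\ne0$ has positive measure (Appendix A). At each of its points, part 1 gives

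$$\liminf\ \inf_{b\in\mathbb R}\mathbb P(|b+Z|>\sigma_n/2)\ge1/2.$$

By Fatou's lemma, $\mathrm{MSE}\ge c/(n\varepsilon^{1+q/2})$. Finally, (4), (3) and Lemma 3.5(a) give

$$c\,\varepsilon^{\kappa/2}\le\mathbb EB^2\le2\,\mathrm{MSE}+2\,\mathbb EZ^2\le C\cdot\mathrm{MSE}.$$

This proves part 2.

### 5.3 Invariant Features Kernel

Let $s=\operatorname{dist}(\cdot,Gx)$. Since $s^2$ is smooth near $Gx$, there is a smooth invariant $f$ with $f(x)=0$ and $f\ge cs^2$. Let $P$ be the probability measure proportional to $K_{\rm IF}(x,y)\,d\mu(y)$. Put $L=\log(1/\varepsilon)$ and $b=(\varepsilon/L)^{1/4}$. Then

$$-\Lambda\ge c\,\frac{b^2}\varepsilon\,P(s\ge b)=c\,(\varepsilon L)^{-1/2}P(s\ge b).$$

It suffices to bound $P(s\ge b)$ from below.

The normalizing constant of $P$ is at least $c\varepsilon^{d/2}$. Hence the set where $|\phi(y)-\phi(x)|^2>d\varepsilon L$ has probability $O(\varepsilon^{d/2})$.

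For $a\in H_x^0$ and $w\in Q_x$, put $\varphi(a,w)=\phi(R_x(a+w))-\phi(x)$. The derivative $\partial_w\varphi(a,0)$ is a $G_x$-invariant linear map on $Q_x$, so it vanishes. Thus

$$|\varphi(a,w)-\varphi(a,0)|\le C|w|^2.$$

Fix a unit vector $e\in Q_x$. Consider the pairs $(a,w)$ with $|a+w|<b$ and $|\varphi(a,w)|^2\le d\varepsilon L$. The translation $w\mapsto w+2be$ moves these pairs into $\{s\ge b\}$. It changes $|\varphi|^2$ by at most $C(b^2\sqrt{\varepsilon L}+b^4)\le C\varepsilon$, so it changes the kernel by a bounded factor. By (10),

$$P(s<b)\le C\,P(s\ge b)+O(\varepsilon^{d/2}).$$

Hence $P(s\ge b)\ge c$ for small $\varepsilon$, which proves part 3. ∎

## 6. Conclusion

The dimension reduction achieved by invariant kernels needs neither a free action nor an exact symmetry. The minimum and integral kernels remain pointwise consistent for deformations of size $o(\sqrt\varepsilon)$, and deformations of size $O(\varepsilon)$ leave their rate unchanged. When singular orbits are present, only the integral kernel has uniformly vanishing bias.

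Like Theorem 2.1, our results concern the action of the graph Laplacian on smooth invariant functions, and we make no claim about eigenvectors. We have not described the regime $\theta\gg\sqrt\varepsilon$, nor shown that the logarithm at $\kappa=4$ is necessary.

## Appendix A. Graph Coordinates, Reach and Slices

**Graph coordinates.** Let $P_z$ be the orthogonal projection onto $T_z\mathcal M$, let $P_z^\perp=I-P_z$, and let $\mathrm{II}$ be the second fundamental form of $\mathcal M$. There is $c_0>0$, depending only on $\mathcal M$, such that $\mathcal M$ is parametrized near each $z$ by

$$R_z(v)=z+v+g_z(v),\qquad v\in T_z\mathcal M,\quad|v|\le c_0.$$

Here $g_z(v)\perp T_z\mathcal M$ is smooth in $(z,v)$, $|g_z(v)|\le|v|$, and $g_z(v)=\frac12\mathrm{II}_z(v,v)+O(|v|^3)$. Every point of $\mathcal M$ within $c_0$ of $z$ has this form. The coordinates are equivariant: $\alpha R_z(v)=R_{\alpha z}(\alpha v)$. For all $y,z\in\mathcal M$,

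$$\|P_y-P_z\|\le C|y-z|,\qquad|P_z^\perp(y-z)|\le C|y-z|^2.\tag{11}$$

**Reach.** Let $z,z'\in\mathcal S$, $u\perp T_z\mathcal S$ and $w=z'-z$. By (1),

$$\big|\,|z+u-z'|^2-|u|^2-|w|^2\big|\le|u||w|^2/\tau(\mathcal S).\tag{12}$$

So $z$ is the unique point of $\mathcal S$ nearest to $z+u$ if $|u|<\tau(\mathcal S)$. Letting $z'\to z$ in (1) shows that the shape operators of $\mathcal S$ satisfy $\|A_u\|\le|u|/\tau(\mathcal S)$.

**Slices.** We use two standard theorems [3, Chapters IV and VI].

- *Slice theorem.* For a small ball $\mathbb B\subset H_x$, the map $(\alpha,v)\mapsto\alpha R_x(v)$ induces an equivariant diffeomorphism from $G\times_{G_x}\mathbb B$ onto a neighborhood of $Gx$. We call $R_x(\mathbb B)$ a slice.
- *Principal orbit theorem.* If $\mathcal M$ is connected, the principal points form an open dense set, on which $q(x)=q$.

## Appendix B. Proof of Lemma 4.2

Put

$$s=\operatorname{dist}(\cdot,\mathcal S),\qquad m=\mu\{s\le h\},\qquad k_0=e^{-s^2/\varepsilon},\qquad a=\rho^{-1}\operatorname{div}(\rho\nabla f).$$

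Thus $a=-\Delta_{\mathcal M}f+\langle\nabla\log\rho,\nabla f\rangle$. We repeatedly use $\theta\le h$, $\theta\le\omega$ and $\theta^2\le\varepsilon\omega$. By the choice of $\varepsilon_0$, we may assume that $\theta$ is smaller than any given constant.

### Step 1: A Bound Independent of the Reach

We have $|\sqrt F-s|\le2h$, so $e^{-9}\mathbf 1\{s\le h\}\le k\le e^4e^{-s^2/2\varepsilon}$. By Lemma 4.1,

$$\int k\,d\mu\asymp\int k_0\,d\mu\asymp m.$$

The function $F$ is Lipschitz. The divergence theorem for the field $k\rho\nabla f$ gives

$$\frac1\varepsilon\int k\;dF(\nabla f)\,d\mu=\int k\,a\,d\mu.\tag{13}$$

At almost every $y$, both $F$ and $\psi$ are differentiable. At such a point, let $(z,\nu)$ be a minimizer and put $u=y-z$, so that $|u|\le s+4\theta$. The function $y'\mapsto|y'+\psi(y')-z-\nu|^2$ touches $F$ from above at $y$. Hence, with $X=\nabla f(y)$,

$$dF(X)=2\langle u+\psi(y)-\nu,\ X+d\psi(X)\rangle.$$

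Here $\langle\psi(y),X\rangle=0$, $|\langle\nu,X\rangle|\le C\theta|u|$ by (11), and $|d\psi(X)|\le C\theta$. Also $\langle u,X\rangle=f(y)-f_0+O(|u|^2)$. Therefore

$$dF(\nabla f)=2(f-f_0)+O(s^2+\varepsilon).\tag{14}$$

By (13), (14) and Lemma 4.1, the first term in (5) is bounded by $C$. So is $\Lambda_{\mathcal S}$. It remains to treat the case $\omega\le c\tau^2$ with $c$ small. In that case $h\le\tau$.

### Step 2: Coordinates on a Tube

Let $H_z$ be the orthogonal complement of $T_z\mathcal S$ in $T_z\mathcal M$. Fix a small constant $c_1\le\min\{c_0/2,1/8\}$, and put

$$U=\{R_z(v):\ z\in\mathcal S,\ v\in H_z,\ |v|<c_1\tau\}.$$

The vector $R_z(v)-z$ is orthogonal to $T_z\mathcal S$ and has length at most $\tau/4$. By (12), $z$ is the unique nearest point. So the parametrization is injective, and $s^2=|v|^2+|g_z(v)|^2$ on $U$. Conversely, a point with $s<c_1\tau$ lies in $U$, as one sees by taking $z$ to be a nearest point.

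To compute the Jacobian, differentiate along a curve $(z,v)$ in the normal bundle. Differentiating $P_zg_z(v)=0$ gives $P_z\dot g=O(|\dot z||v|^2)$. With $\nabla^\perp$ the normal connection of $\mathcal S$ in $\mathcal M$,

$$P_z\dot R=\dot z-A_v\dot z+\nabla^\perp v+O(|\dot z||v|^2).$$

The restriction of $P_z$ to $T_{R_z(v)}\mathcal M$ has Jacobian $1+O(|v|^2)$. Hence

$$dV_{\mathcal M}=\big(1-\operatorname{tr}A_v+O(|v|^2/\tau^2)\big)\,dv\,dV_{\mathcal S}(z).$$

Put $t=|v|/h$, and write $O^*(X)$ for a quantity bounded by $C(1+t)^CX$. Expanding $\rho$ and using $e^{-|g_z(v)|^2/\varepsilon}=1+O^*(\varepsilon)$, we obtain on $U$

$$k_0\,d\mu=e^{-t^2}\rho(z)\big(1+\ell_z(v)+O^*(\varepsilon/\tau^2)\big)\,dv\,dV_{\mathcal S}(z),\tag{15}$$

where $\ell_z$ is linear and $\ell_z(v)=O^*(h/\tau)$.

Outside $U$ we have $1\le C(\varepsilon/\tau^2)(s/h)^2$. So Lemma 4.1 gives

$$\int_{\mathcal M\setminus U}(1+s/h)^2k_0\,d\mu\le Cm\,\varepsilon/\tau^2.\tag{16}$$

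In the same way, extending a Gaussian moment of $t$ from $|v|<c_1\tau$ to all of $H_z$ costs a relative error $O(\varepsilon/\tau^2)$.

Let $I_*=(\pi\varepsilon)^{r/2}\int_{\mathcal S}\rho\,dV_{\mathcal S}$. Since $\ell_z$ is odd, $\int k_0\,d\mu=I_*+O((I_*+m)\varepsilon/\tau^2)$. The left side is comparable to $m$, and $\varepsilon/\tau^2$ is small. Thus

$$m\asymp I_*,\qquad\int k_0\,d\mu=I_*\big(1+O(\varepsilon/\tau^2)\big).\tag{17}$$

### Step 3: The Undeformed Kernel

Put $T=\frac12\,d(s^2)(\nabla f)-(f-f_0)$. Equations (13) and (14) with $\theta=0$ give $T=O(s^2+\varepsilon)$ and

$$\frac4\varepsilon\int k_0(f_0-f)\,d\mu=\int k_0\Big(\frac4\varepsilon T-2a\Big)d\mu.$$

For $y=R_z(v)\in U$, we have $T=\langle y-z,\nabla f(y)\rangle-f(y)+f(z)$. By Taylor expansion, $T$ equals $\frac12\nabla^2f_z(v,v)$, plus a cubic form in $v$ with bounded coefficients, plus $O(|v|^4)$. Expanding $a$ to first order as well,

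$$\frac4\varepsilon T-2a=\frac2\varepsilon\nabla^2f_z(v,v)-2a(z)+o_z(v)+O^*(\varepsilon),$$

where $o_z$ is odd and $o_z(v)=O^*(h)$.

Multiply by (15). The odd terms integrate to zero, and $o_z\ell_z=O^*(\varepsilon/\tau)$. With (16) and (17), we get

$$\frac4\varepsilon\int k_0(f_0-f)\,d\mu=(\pi\varepsilon)^{r/2}\int_{\mathcal S}(\operatorname{tr}_{H}\nabla^2f-2a)\,\rho\,dV_{\mathcal S}+O(m\varepsilon/\tau^2)=I_*\big(\Lambda_{\mathcal S}+O(\varepsilon/\tau^2)\big).\tag{18}$$

The last equality uses $\operatorname{tr}_H\nabla^2f=-\Delta_{\mathcal M}f-\operatorname{tr}_{T\mathcal S}\nabla^2f$.

### Step 4: The Deformation Is Even to Leading Order

For $(z',\nu)\in\hat{\mathcal S}$,

$$|y+\psi(y)-z'-\nu|^2=|y-z'|^2+2\langle y-z',\psi(y)-\nu\rangle+|\psi(y)-\nu|^2.\tag{19}$$

By (11), the middle term is $O(\theta|y-z'|^2)$. Taking the minimum gives, on all of $\mathcal M$,

$$-C\theta s^2\le F-s^2\le C\theta s^2+4\theta^2.\tag{20}$$

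On $U$ we need more precision. Let $y=R_z(v)$ and $w=z'-z$. By (11), replacing $z'$ by $z$ changes each of $P_{z'}^\perp(y-z')$ and $P_y^\perp(z'-y)$ by $O(|v||w|+|w|^2)$. Graph coordinates at $z$ and at $y$ then show that both vectors equal

$$\tfrac12\mathrm{II}_z(v,v)+O(|v|^3+|v||w|+|w|^2).$$

Let $\Phi$ be the expression (19) minus $s^2$, and define

$$\Phi_0=|w|^2+|\psi(z)-\nu|^2-\langle\mathrm{II}_z(v,v),\psi(z)+\nu\rangle.$$

Using (12) and $|\psi(y)-\psi(z)|\le2\theta|v|$, we obtain

$$|\Phi-\Phi_0|\le C\Big(\frac{|v||w|^2}\tau+\theta^2|v|+\theta|v|^3+\theta|v||w|+\theta|w|^2\Big).\tag{21}$$

Both $\Phi$ and $\Phi_0$ are at least $\frac12|w|^2-C\theta|v|^2$. For $\Phi$, this follows from (12), (19) and $|y-z|\le\tau/4$. Both are at most $C(\theta|v|^2+\theta^2)$ at a pair with $z'=z$, and such a pair exists by hypothesis. So a minimizer of either function satisfies

$$|w|^2\le C(\theta|v|^2+\theta^2)=O^*(\varepsilon\omega).$$

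At such a pair, the right side of (21) is $O^*(h\varepsilon\omega/\tau)$, where we use $\theta|w|\le\theta^2+|w|^2$. Hence

$$F-s^2=E_z(v)+O^*(h\varepsilon\omega/\tau),\qquad E_z(v)=\min_{\hat{\mathcal S}}\Phi_0.\tag{22}$$

The function $E_z$ is even, because each $\Phi_0$ is even in $v$. It satisfies $-C\theta|v|^2\le E_z(v)\le C(\theta|v|^2+\theta^2)$.

### Step 5: Comparison of the Two Kernels

By (20), $|k-k_0|\le C\omega(1+s/h)^2e^{-s^2/2\varepsilon}$. Lemma 4.1 gives $\int|k-k_0|\,d\mu\le Cm\omega$. Together with (17), this proves (6).

Outside $U$ we have $|f_0-f|\le Cs\le Cs^2/\tau$. So that region contributes $O(m\omega/\tau)$ to $\frac4\varepsilon\int(k-k_0)(f_0-f)\,d\mu$.

On $U$, both $F-s^2$ and $E_z$ are at least $-|v|^2/2$. By (22) and the mean value theorem,

$$\frac k{k_0}-1=\big(e^{-E_z/\varepsilon}-1\big)+e^{t^2/2}O^*(h\omega/\tau),\qquad e^{-E_z/\varepsilon}-1=e^{t^2/2}O^*(\omega).$$

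Also $\frac4\varepsilon(f_0-f)=-\frac4\varepsilon\langle\nabla f(z),v\rangle+O^*(1)$, where the first term is $O^*(1/h)$. Combining these with (15),

$$\frac4\varepsilon(k-k_0)(f_0-f)\,d\mu=\Big[-\frac4\varepsilon\langle\nabla f(z),v\rangle\big(e^{-E_z/\varepsilon}-1\big)e^{-t^2}+e^{-t^2/2}O^*(\omega/\tau)\Big]\rho(z)\,dv\,dV_{\mathcal S}(z).$$

The first term is odd in $v$ and integrates to zero. The second integrates to $O(I_*\omega/\tau)$. Together with (17) and (18), this gives

$$\frac4\varepsilon\int k\,(f_0-f)\,d\mu=I_*\big(\Lambda_{\mathcal S}+O(\omega/\tau^2)\big).$$

Dividing by (6) proves (5). ∎

## Appendix C. Proof of Lemma 3.5

**Part (a).** Choose $x_0$ with $q(x_0)=q$. A shortest geodesic from $Gx_0$ to any point leaves $Gx_0$ orthogonally, and a group element moves its starting point to $x_0$. So $\exp_{x_0}$ maps a ball in $H_{x_0}$, with radius the intrinsic diameter of $\mathcal M$, onto a set that meets every orbit. Its Lipschitz constant on this ball is bounded in terms of $\mathcal M$ alone.

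Hence $\mathcal M$ is covered by at most $Ch^{-q}$ Borel sets $A$ such that $\operatorname{dist}(y,Gx)\le h$ for all $x,y\in A$. On each of them $m_\varepsilon\ge\mu(A)$, so $\int_Am_\varepsilon^{-1}d\mu\le1$. Summing proves (a).

**Part (b).** We prove the statement for all orthogonal actions on compact submanifolds, connected or not, by induction on the dimension. In dimension zero the manifold is finite and the claim is clear. By compactness, it suffices to prove the bound near each point $x_0$ and for $t\le1$.

Let $\Gamma=G_{x_0}$, and let $\mathfrak m$ be a complement of its Lie algebra in that of $G$. By the slice theorem,

$$\Theta(\xi,v)=\exp(\xi)R_{x_0}(v)$$

is a bi-Lipschitz chart on a product of small balls in $\mathfrak m\times H_{x_0}$. The points $z=\Theta(\xi,v)$ and $z'=\Theta(\xi',v')$ lie in one orbit exactly when $v'\in\Gamma v$. Let $w$ be the component of $v$ in $Q=Q_{x_0}$. We claim that, for $z$ in a smaller neighborhood of $x_0$,

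$$\tau(z)\ge c\,\tau(\Gamma v)=c\,\tau(\Gamma w).\tag{23}$$

By homogeneity it is enough to check (1) at the base point $z$. If $|z'-z|\ge c$, the left side of (1) is at most $|z'-z|^2/c$. Otherwise $z'$ lies in the chart, and

$$z'-z=d\Theta(\xi'-\xi,v'-v)+O(|z'-z|^2).$$

The differential $d\Theta$ maps $\mathfrak m\times T_v(\Gamma v)$ into $V_z$. Applying (1) to $\Gamma v$ gives $\operatorname{dist}(z'-z,V_z)\le C|z'-z|^2/\tau(\Gamma v)$. This proves (23).

If $Q=0$, then (23) bounds $\tau$ from below near $x_0$. This settles the case $\kappa=\infty$.

Otherwise let $l=\dim Q\ge\kappa$, and let $\mathbb S$ be the unit sphere of $Q$. The induction hypothesis applies to the action of $\Gamma$ on $\mathbb S$. Call its singular codimension $\kappa'$. By scaling, $\tau(\Gamma w)\ge|w|\,\tau(\Gamma w/|w|)$ for $0<|w|\le1$. Therefore

$$\operatorname{Vol}\{w\in Q:|w|\le1,\ \tau(\Gamma w)<t\}\le\int_0^1\operatorname{Vol}_{\mathbb S}\{\tau<t/u\}\,u^{l-1}du.\tag{24}$$

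If $\kappa'=\infty$, the integrand vanishes for $u>Ct$. Then (24) is at most $Ct^l\le Ct^\kappa$.

If $\kappa'<\infty$, then $\kappa'\le\dim\mathbb S=l-1$, and (24) is at most

$$Ct^{\kappa'}\int_0^1u^{l-1-\kappa'}du\le Ct^{\kappa'}.$$

It remains to check that $\kappa'\ge\kappa$. Let $e\in\mathbb S$ and let $u>0$ be small. By the slice theorem, the stabilizer of $R_{x_0}(ue)$ is $\Gamma_e$, and its representation on the normal space of the orbit is $H_{x_0}/T_e(\Gamma e)$. This differs from the corresponding representation at $e\in\mathbb S$ only by trivial summands. Hence $\kappa'\ge\kappa$.

In both cases (24) is $O(t^\kappa)$, and (23) completes the induction. ∎

## Appendix D. Table of Notation

| Notation | Meaning |
|---|---|
| $\varepsilon$, $h$ | Bandwidth and its square root |
| $\theta$, $\omega$ | Size of the deformation, and $\varepsilon+\theta^2/\varepsilon$ |
| $x_j$, $\hat x_j$ | Point of $\mathcal M$ and its observed, deformed position |
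| $V_x$, $H_x$ | Tangent and normal spaces of the orbit in $\mathcal M$ |
| $Q_x$ | Complement of the $G_x$-fixed vectors in $H_x$ |
| $q(x)$, $q$, $\kappa$ | Codimension of the orbit, its minimum, and codimension of the singular set |
| $\tau(x)$, $m_\varepsilon(x)$ | Truncated reach of the orbit, and mass of its $h$-neighborhood |
| $\Lambda$, $\mathcal D$ | Population Laplacian and limit operator |
| $B$, $Z$ | Bias and sampling error in (2) |
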